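# Sharp Switching Laws for Critical Regions in Distributionally Robust Programs with Variation Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

For the single-product newsvendor with variation distance, Rahimian, Bayraksan and Homem-de-Mello proved that the region of demand critical to the optimal cost shrinks monotonically as the level of robustness grows. We determine what replaces this nestedness when decisions are multidimensional. We assume that costs are convex in the decision and bounded in the outcome, and that optimal solutions exist whose cost has no atom at its Value-at-Risk. The *switching number* $S$ is the mean number of times an outcome enters or leaves the critical region as the level of robustness sweeps its range. Nestedness means $S=1$.

First, for piecewise linear costs with fixed slopes, the critical region moves at a speed bounded by an explicit number that does not depend on the distribution. For unconstrained problems whose slopes surround the origin, this bound is exact, and nestedness holds for every distribution of the intercepts if and only if the slopes are the vertices of a simplex. Second, in any dimension, $S\le\sqrt{\varphi R}$, where $\varphi$ bounds the density of the optimal costs and $R$ is the range of the cost of a risk-neutral solution. The constant is sharp. Third, we consider $n$-product newsvendors with independent demands in $[0,1]$, whose unit costs and absolute demand slopes are bounded above and away from zero. The largest switching number is $\Theta(1)$ for demand densities bounded above and away from zero, $\Theta(n^{1/4})$ for densities bounded above, and $n^{(1/2+o(1))n}$ for arbitrary densities.

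## 1 Introduction

A distributionally robust stochastic program (DRSP) minimizes the worst expected cost over all distributions near a nominal one. The allowed distance, or *level of robustness*, moves the model from stochastic programming to robust optimization. Only part of the outcome space affects the optimal value. This part shows which data deserve attention and which scenarios may be discarded.

The level of robustness is seldom known precisely, so it matters how this part depends on the level. Rahimian, Bayraksan and Homem-de-Mello (2019b), henceforth RBH, call it the *maximal effective subset*. They compute it for the single-product newsvendor and prove that it is nested: demand that has ceased to matter never matters again at a higher level. They note that nestedness fails in general, and they propose multi-product and multi-period models for further study.

This leaves two questions. What makes the single-product model nested? And when nestedness fails, how unstable can the critical region be? We answer both.

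### 1.1 The Setting

We keep the variation distance of RBH, but allow general convex costs and decision sets of any dimension. We require that the optimal cost have no atom at its Value-at-Risk (VaR). This excludes finite-scenario models. It also excludes the flat-piece newsvendor costs that RBH treat under their Conditions (C2a) and (C3a).

The switching number $S$ counts how often a random outcome changes status between effective and ineffective. Almost every outcome is effective at level zero and eventually drops out, apart from a set of vanishing probability, so $S\ge1$.

### 1.2 Contributions and Summary of Main Results

The following results hold under the standing assumptions of Section 2.

(i) *Characterization of the critical region.* The maximal effective subset is the set where the optimal cost exceeds its VaR (Theorem 1).

(ii) *A distribution-free speed limit.* For piecewise linear costs with fixed slopes and polyhedral constraints, the region is Lipschitz in the level. The constant $\kappa$ depends only on the slopes and constraint normals (Theorem 2). If there are no constraints and the slopes surround the origin, then $\kappa$ is attained, and nestedness for all intercepts holds exactly when the slopes form a simplex (Corollary 1).

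(iii) *A dimension-free inequality.* If the optimal costs have densities at most $\varphi$ and a risk-neutral solution has cost range $R$, then $S\le\sqrt{\varphi R}$. The constant cannot be improved (Theorem 3).

(iv) *Three regimes for the multi-product newsvendor.* Under the cost normalization of Section 6, the worst case over independent demands is $\Theta(1)$, $\Theta(n^{1/4})$ or $n^{(1/2+o(1))n}$, according to the regularity of the demand densities (Theorem 4). In the last regime, allowing dependence does not change the exponent.

### 1.3 Literature Review

Effective scenarios were introduced for finite sample spaces by Rahimian et al. (2019a) and extended to scenario trees by Rahimian et al. (2022). The closest work is RBH. Theorem 1 extends their characterization in the atomless cases, and their nestedness theorem corresponds to a simplex with two vertices. We know of no earlier bound on the failure of nestedness for continuous nominal distributions.

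Arpón et al. (2018) and Fairbrother et al. (2022) use tail regions for scenario reduction. The risk region of the latter is a union over all feasible decisions, so it is nested by definition. Our region follows the optimal decision as it moves. Choi et al. (2011) study optimal orders in risk-averse multi-product newsvendor models.

For finite samples, related work counts the breakpoints of parametric solution paths. There are exponential worst cases (Gärtner et al., 2012; Mairal and Yu, 2012) and an $O(N\log N)$ bound in probability for regression quantiles with $N$ observations in fixed dimension (Portnoy, 1991). We measure instead the probability mass that changes status.

Several of our tools are borrowed.

- Bounding the response of an optimum by basic solutions goes back to Granot and Veinott (1985) and Cook et al. (1986). Our $\kappa$ is a relative of the circuit imbalance measures surveyed by Ekbatani et al. (2022).
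- Assumption (A3) is a margin condition in the sense of Mammen and Tsybakov (1999).
- The superexponential example uses the ill-conditioned matrices of Alon and Vũ (1997), who build on Håstad (1994).

### 1.4 Organization

Section 2 states the model. Section 3 identifies the maximal effective subsets and defines the switching number. Sections 4 and 5 give the two general bounds, and Section 6 treats the newsvendor. Section 7 concludes. The theorems are proved in the Appendix.

## 2 Problem Formulation and Assumptions

### 2.1 Problem Setup

Let $\xi$ have nominal distribution $\mathbb P_0$ on $\Omega$, and let $\mathbb E$ denote expectation under $\mathbb P_0$. Let $\mathbb X$ be a convex subset of a real vector space. We index the model by $\beta=\gamma/2\in(0,1)$, where $\gamma$ is the level of robustness in RBH. The problem is

$$
\operatorname{val}(\beta):=\inf_{x\in\mathbb X}\ \sup_{p\in\mathcal P_\beta}\mathbb E[p(\xi)h(x,\xi)],
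\qquad
\mathcal P_\beta:=\{p\ge0:\ \mathbb Ep=1,\ \mathbb E|p-1|\le2\beta\}. \tag{1}
$$

Put $M(x):=\operatorname{ess\,sup}h(x,\cdot)$ and

$$
T_\beta(x,\alpha):=\beta M(x)+(1-\beta)\alpha+\mathbb E\,(h(x,\xi)-\alpha)_+ . \tag{2}
$$

Problem (1) amounts to minimizing $T_\beta$ over $\mathbb X\times\mathbb R$ (Jiang and Guan, 2018; Rockafellar and Uryasev, 2002). The proof of Theorem 1 includes the form of this equivalence that we need.

### 2.2 Further Assumptions, Conditions, and Examples

We assume throughout:

**(A1)** $h(\cdot,\xi)$ is convex, and $h(x,\cdot)$ is measurable and bounded for each $x$.

**(A2)** For each $\beta\in(0,1)$, $T_\beta$ has a minimizer $(x_\beta,\alpha_\beta)$ with $\mathbb P_0\{h(x_\beta,\xi)=\alpha_\beta\}=0$.

Write

$$
Y_\beta:=h(x_\beta,\cdot)-\alpha_\beta,\qquad \mathcal E_\beta:=\{Y_\beta>0\},\qquad \lambda_\beta:=M(x_\beta)-\alpha_\beta .
$$

Stationarity in $\alpha$ gives $\mathbb P_0(\mathcal E_\beta)=1-\beta$. Thus $\alpha_\beta$ is a $\beta$-quantile of the optimal cost, and $\lambda_\beta>0$. Since $\partial T_\beta/\partial\beta=M(x)-\alpha$, the number $\lambda_\beta$ is the marginal price of robustness.

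Section 5 also uses:

**(A3)** $\mathbb P_0\{|Y_\beta|\le r\}\le2\varphi r$ for all $\beta\in(0,1)$ and $r>0$. In addition, $\mathbb E h(\cdot,\xi)$ has a minimizer $x^{\rm neut}$, and $R$ denotes the essential range of $h(x^{\rm neut},\cdot)$.

The first part holds whenever each optimal cost has a density bounded by $\varphi$.

**Example 1 (Fixed slopes).** Let $\mathbb X=\{x\in\mathbb R^n:g_i\cdot x\le r_i,\ i=1,\dots,m\}$ and

$$
h(x,\xi)=\max_{1\le k\le K}\{a_k\cdot x+b_k(\xi)\}, \tag{3}
$$

with distinct slopes $a_k$ and bounded intercepts $b_k$. By duality, this covers two-stage linear programs with finite recourse cost in which only the right-hand side is random and it is bounded.

**Example 2 (Multi-product newsvendor).** Let $\xi$ have a density on $[0,1]^n$, let $\mathbb X=\mathbb R^n$, and let $h(x,\xi)=\sum_ih_i(x_i,\xi_i)$ with

$$
h_i(x_i,\xi_i)=W_i(x_i-\xi_i)_++U_i(\xi_i-x_i)_+-V_i\xi_i . \tag{4}
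$$

Assume $W_i,U_i>0$, $W_i+V_i\ne0$ and $U_i-V_i\ne0$. Projecting $x$ onto $[0,1]^n$ lowers the cost by a constant, so optimal orders exist and lie in that cube. The cost has no atoms, so (A1) and (A2) hold.

## 3 Characterization of Maximal Effective Subsets

### 3.1 Definitions

Following RBH, a measurable set $\mathcal F$ is *effective* at level $\beta$ if adding the constraint "$p=0$ on $\mathcal F$" to (1) strictly lowers the optimal value. A supremum over the empty set is $-\infty$. Otherwise $\mathcal F$ is *ineffective*.

We work modulo null sets. The *maximal effective subset* is then the largest set all of whose subsets of positive probability are effective.

### 3.2 Maximal Effective Subsets and the Switching Number

**Theorem 1.** *Suppose (A1) and (A2) hold. A set $\mathcal F$ is effective at level $\beta$ if and only if $\mathbb P_0(\mathcal F\cap\mathcal E_\beta)>0$. Hence $\mathcal E_\beta$ is the maximal effective subset, and it does not depend on the minimizer chosen in (A2).*

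For $s<t$, let

$$
d(s,t):=\mathbb P_0(\mathcal E_s\triangle\mathcal E_t)=(t-s)+2\,\mathbb P_0(\mathcal E_t\setminus\mathcal E_s). \tag{5}
$$

Lemma 1 in the Appendix shows that $\beta\mapsto\mathcal E_\beta$ is continuous for this distance.

**Definition 1.** Let $S(s,t)$ be the supremum of $\sum_jd(\beta_{j-1},\beta_j)$ over all partitions $s=\beta_0<\dots<\beta_m=t$. The *switching number* is $S:=\sup_{0<s<t<1}S(s,t)$.

By continuity and monotone convergence, $S$ is the expected number of changes of $\mathbf 1\{\xi\in\mathcal E_\beta\}$ along the rational levels. By (5), $S\ge1$, with equality exactly when the regions are nested.

**Remark 1.** Suppose the level is only known to lie in $[s,t]$. Take the union of $\mathcal E_s$ and the regions at all rational levels in $[s,t]$. By (5), it has probability at most $1-s+\frac12[S(s,t)-(t-s)]$. By continuity and Theorem 1, its complement can be removed at every level in $[s,t]$ without changing the optimal value.

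## 4 A Distribution-Free Speed Limit

Consider Example 1. Put $\hat a_k:=(a_k,-1)\in\mathbb R^{n+1}$ and

$$
\mathcal V_1:=\{\hat a_1,\dots,\hat a_K\},\qquad
\mathcal V_0:=\{\hat a_k-\hat a_l:k\ne l\}\cup\{(g_i,0):1\le i\le m\}.
$$

Vectors in $\mathcal V_1$ describe outcomes that change status. Vectors in $\mathcal V_0$ describe changes of the active piece or constraint. Define

$$
\kappa:=\max\Big\{\sum_{v\in B\cap\mathcal V_1}|c_v|\ :\ B\subseteq\mathcal V_0\cup\mathcal V_1\text{ linearly independent},\ \sum_{v\in B}c_vv\in\mathcal V_1\Big\}. \tag{6}
$$

This maximum is over finitely many representations. It is at least one, and it involves neither $\mathbb P_0$ nor the intercepts.

**Theorem 2.** *Consider Example 1.*

*(i) If (A2) holds, then $d(s,t)\le\kappa\,(t-s)$ for all $0<s<t<1$. In particular, $S\le\kappa$.*

*(ii) Suppose $\mathbb X=\mathbb R^n$ and $0\in\operatorname{int}\operatorname{conv}\{a_k\}$. Then there are a nominal distribution and bounded intercepts satisfying (A2), and levels $s<t$, such that $d(s,t)=\kappa\,(t-s)$.*

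**Corollary 1.** *Suppose $\mathbb X=\mathbb R^n$ and $0\in\operatorname{int}\operatorname{conv}\{a_k\}$. The maximal effective subsets are nested for all nominal distributions and bounded intercepts satisfying (A2) if and only if $a_1,\dots,a_K$ are the vertices of a simplex.*

**Remark 2.** The single-product newsvendor has the two slopes $W$ and $-U$, which form a simplex. This recovers the nestedness theorem of RBH, modulo null sets, for bounded demand and costs without a flat piece. With $n$ products the slopes are the vertices of a box.

## 5 A Dimension-Free Switching Inequality

The constant $\kappa$ can be very large. A density bound gives control of a different kind, with no polyhedral structure.

**Theorem 3.** *Suppose (A1)–(A3) hold. Then, for $0<s<t<1$,*

$$
S(s,t)\le\sqrt{\varphi\,(t-s)(\lambda_s-\lambda_t)},\qquad\text{and}\qquad S\le\sqrt{\varphi R}. \tag{7}
$$

*For every $\sigma>1$, the supremum of $S$ over all instances with $\varphi R\le\sigma^2$ equals $\sigma$. Infinite-dimensional decision sets are allowed in this supremum.*

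**Remark 3.** Solving the problem at $s$ and $t$ gives $\lambda_s$ and $\lambda_t$, so (7) is a certificate for all levels in between. Set $\lambda_0=R$, $\lambda_1=0$, $\mathcal E_0=\Omega$ and $\mathcal E_1=\emptyset$. Starting from $[0,1]$, bisect every interval whose certificate exceeds $\epsilon$. At depth $k$, at most $\min\{2^k,2^{-k}\varphi R/\epsilon^2\}$ intervals are bisected. Hence at most $4\sqrt{\varphi R}/\epsilon$ solves determine every $\mathcal E_\beta$ up to probability $\epsilon$.

**Remark 4.** Theorem 3 also covers adaptive policies. Consider $N$ periods with zero initial inventory, holding cost $W>0$, backlog cost $U>0$, and orders in $[0,1]$ that depend on past demand. Let demands be i.i.d. on $[0,1]$ with density at most $\rho$, and place one ambiguity set on the whole demand path. Optimal policies exist by weak compactness. Conditioning on all demands but the last gives $\varphi\le\rho(1/W+1/U)$. The risk-neutral base-stock policy has $R\le N\max\{W,U\}$. Therefore $S=O(\sqrt N)$.

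## 6 The Multi-Product Newsvendor

### 6.1 Failure of Nestedness with Two Products

Our examples use the costs

$$
h(x,\xi)=\sum_i\big(c_ix_i+|x_i-\xi_i|\big),\qquad |c_i|<1,
$$

which are (4) with $W_i=1+c_i$, $U_i=1-c_i$ and $V_i=-c_i$.

Suppose that $M$ has gradient $(1+c_i)_i$ at $x$. Let $\mathcal E=\{h(x,\cdot)>\alpha\}$ and $\beta=1-\mathbb P_0(\mathcal E)\in(0,1)$. Differentiating (2) shows that $(x,\alpha)$ is optimal at level $\beta$ whenever

$$
c_i=2\,\mathbb P_0(\mathcal E\cap\{\xi_i>x_i\})-1\quad\text{for all }i. \tag{8}
$$

**Example 3.** Let $n=2$ and $c_1=c_2=-1/2$. Spread mass $1/4$ uniformly over each of four squares of side $0.01$ in $[0,1]^2$, containing the points listed below. The table gives $\sum_i|x_i-\xi_i|$ at those points, with the effective clusters in bold.

| $\beta$ | $x_\beta$ | $(0,0)$ | $(1,\frac12)$ | $(\frac12,1)$ | $(1,1)$ |
|---|---|---|---|---|---|
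| $1/4$ | $(0.9,0.9)$ | **1.8** | **0.5** | **0.5** | 0.2 |
| $1/2$ | $(0.6,0.6)$ | **1.2** | 0.5 | 0.5 | **0.8** |

Both rows satisfy (8). High demand for both products is irrelevant at the lower level and critical at the higher one.

### 6.2 Three Regimes

Fix $\rho\ge5$. Consider Example 2 with

$$
W_i,\ U_i,\ |W_i+V_i|,\ |U_i-V_i|\in[1/\rho,\rho].
$$

For $j=1,\dots,4$, let $S_j(n)$ be the supremum of $S$ over these costs and over the demand distributions in class (D$j$):

- **(D1)** independent demands with densities in $[1/\rho,\rho]$ on $[0,1]$;
- **(D2)** independent demands with densities at most $\rho$;
- **(D3)** independent demands with arbitrary densities;
- **(D4)** arbitrary joint densities.

Densities may vanish on parts of the cube in (D2)–(D4).

Let $\chi(m)$ be the largest absolute value of an entry of $B^{-1}$, over all invertible $m\times m$ zero-one matrices $B$. Alon and Vũ (1997) proved that $\chi(m)=m^{(1/2+o(1))m}$.

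**Theorem 4.** *There are constants $c,C>0$, depending only on $\rho$, such that:*

*(i) $1\le S_1(n)\le C$;*

*(ii) $c\,n^{1/4}\le S_2(n)\le C\,n^{1/4}$;*

*(iii) for $n\ge5$,*

$$
2^{-n-3}\chi(n-4)\le S_3(n)\le S_4(n)\le(n+1)^{(n+3)/2}.
$$

*In particular, $S_3(n)$ and $S_4(n)$ are both $n^{(1/2+o(1))n}$.*

**Remark 5.** In (i), a typical demand vector changes status a bounded number of times, however many products there are. The growth in (ii) comes from gaps in the demand distributions, which let groups of about $\sqrt n$ orders move quickly, one group after another. In (iii), sharply clustered demands let the optimality conditions encode an ill-conditioned linear system.

## 7 Conclusions and Future Research

Under our assumptions, the nestedness found by RBH reflects the simplex formed by the slopes of the cost. It already fails for two products. Two sharp bounds replace it: a distribution-free speed limit for fixed slopes, and a dimension-free inequality for bounded cost densities. For the newsvendor, the regularity of the marginal densities decides whether the worst-case switching number is bounded, of order $n^{1/4}$, or superexponential.

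Three questions remain open here. The first is the treatment of atoms at the VaR. The second is the exact supremum of $S$ for given slopes, since Theorem 2 determines only the maximal speed. The third is whether analogues hold for smooth $\phi$-divergences.

## A Appendix

### A.1 Proofs of Section 3 (Characterization of Maximal Effective Subsets)

Define $G_\beta(x):=\beta M(x)+\mathbb E[\mathbf 1_{\mathcal E_\beta}h(x,\xi)]$. Note that $G_\beta(x_\beta)=T_\beta(x_\beta,\alpha_\beta)$.

**Lemma 1.** *Suppose (A1) and (A2) hold.*

*(i) For every $x\in\mathbb X$,*

$$
\beta\operatorname*{ess\,sup}_{\mathcal E_\beta}h(x,\cdot)+\mathbb E[\mathbf 1_{\mathcal E_\beta}h(x,\xi)]\ge G_\beta(x_\beta).
$$

*In particular, $x_\beta$ minimizes $G_\beta$.*

*(ii) For $s<t$,*

$$
[G_s(x_t)-G_s(x_s)]+[G_t(x_s)-G_t(x_t)]+\mathbb E\big[(|Y_s|+|Y_t|)\mathbf 1_{\mathcal E_s\triangle\mathcal E_t}\big]=(t-s)(\lambda_s-\lambda_t). \tag{9}
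$$

*All three terms on the left are nonnegative. Consequently, $\lambda_\beta$ is non-increasing and $\beta\mapsto\mathcal E_\beta$ is continuous for $d$.*

*Proof.* (i) Let $M'$ be the essential supremum in the statement, and let $D=h(x,\cdot)-h(x_\beta,\cdot)$. For $x^\epsilon=x_\beta+\epsilon(x-x_\beta)$ with $0<\epsilon<1$, convexity gives $h(x^\epsilon,\cdot)\le h(x_\beta,\cdot)+\epsilon D$.

The right side is almost surely at most $(1-\epsilon)M(x_\beta)+\epsilon M'$ on $\mathcal E_\beta$, and at most $\alpha_\beta+\epsilon\|D\|_\infty$ elsewhere. Since $\alpha_\beta<M(x_\beta)$, the first bound is the larger one for small $\epsilon$, so it bounds $M(x^\epsilon)$. Therefore

$$
0\le\frac{T_\beta(x^\epsilon,\alpha_\beta)-T_\beta(x_\beta,\alpha_\beta)}{\epsilon}
\le\beta\big(M'-M(x_\beta)\big)+\mathbb E\,\frac{(Y_\beta+\epsilon D)_+-(Y_\beta)_+}{\epsilon}.
$$

By (A2) and dominated convergence, the last term tends to $\mathbb E[\mathbf 1_{\mathcal E_\beta}D]$. This proves (i).

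(ii) Since $\mathbb E[\mathbf 1_{\mathcal E_s}-\mathbf 1_{\mathcal E_t}]=t-s$, the two brackets sum to

$$
(t-s)(\lambda_s-\lambda_t)+\mathbb E[(\mathbf 1_{\mathcal E_s}-\mathbf 1_{\mathcal E_t})(Y_t-Y_s)].
$$

The integrand equals $-(|Y_s|+|Y_t|)\mathbf 1_{\mathcal E_s\triangle\mathcal E_t}$, which gives (9). Nonnegativity follows from (i). Hence $\lambda_\beta$ is monotone and locally bounded. It follows that $\mathbb E[|Y_s|\mathbf 1_{\mathcal E_s\triangle\mathcal E_t}]\to0$ as $t\to s$ from either side. Continuity follows because $Y_s\ne0$ almost surely. ∎

*Proof of Theorem 1.* Let $p\in\mathcal P_\beta$ vanish on $\mathcal F$. Write $p=\min\{p,1\}+(p-1)_+$. Since $\mathbb E(p-1)_+\le\beta$ and $Y_\beta\le\lambda_\beta$,

$$
\mathbb E[p\,h(x_\beta,\xi)]\le\alpha_\beta+\mathbb E[\min\{p,1\}(Y_\beta)_+]+\beta\lambda_\beta
\le T_\beta(x_\beta,\alpha_\beta)-\mathbb E[\mathbf 1_{\mathcal F}(Y_\beta)_+]. \tag{10}
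$$

Conversely, for $H\subseteq\mathcal E_\beta$ of positive probability, the density $\mathbf 1_{\mathcal E_\beta}+\beta\mathbf 1_H/\mathbb P_0(H)$ lies in $\mathcal P_\beta$. For any $x$, the supremum of the expected cost over these densities is the left side of Lemma 1(i). So the optimal value is at least $T_\beta(x_\beta,\alpha_\beta)$, even after the complement of $\mathcal E_\beta$ is removed.

Together with (10) for $\mathcal F=\emptyset$, this shows that $\operatorname{val}(\beta)=T_\beta(x_\beta,\alpha_\beta)$ and that every $\mathcal F$ with $\mathbb P_0(\mathcal F\cap\mathcal E_\beta)=0$ is ineffective. Every other $\mathcal F$ is effective by (10). ∎

### A.2 Proofs of Section 4 (A Distribution-Free Speed Limit)

Put $z=(x,\alpha)$, $z_\beta=(x_\beta,\alpha_\beta)$ and $e=(0,\dots,0,1)$. Add a piece numbered $0$, with $\hat a_0=0$ and $b_0=0$, and let $\bar b_k=\operatorname{ess\,sup}b_k$. Then

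$$
T_\beta(z)=e\cdot z+\beta\max_{k\ge1}\{\hat a_k\cdot z+\bar b_k\}+\mathbb E\max_{k\ge0}\{\hat a_k\cdot z+b_k(\xi)\}. \tag{11}
$$

*Proof of Theorem 2(i).* Partition $\Omega$ according to the set of pieces active at $z_\beta$. The subdifferential of the last term of (11) is then a weighted sum of finitely many convex hulls. Optimality therefore gives

$$
e+\beta\sum_{k\ge1}\pi^\beta_k\hat a_k+\mathbb E\sum_{k\ge0}\theta_k^\beta(\xi)\hat a_k+\sum_i\nu_i^\beta(g_i,0)=0 .
$$

Here $\pi^\beta$ and $\theta^\beta(\xi)$ are probability vectors supported on the active pieces of the two maxima, and $\nu^\beta\ge0$ is supported on the active constraints.

Subtract the equation at $s$ from the equation at $t$. With $\pi^\beta_0:=0$, we obtain

$$
\sum_{k,l}\big(\mathbb E[\theta^s_k\theta^t_l]+s\pi^s_k\pi^t_l\big)(\hat a_l-\hat a_k)+\sum_i\nu^t_i(g_i,0)+\sum_i\nu^s_i(-g_i,0)
=-(t-s)\sum_l\pi^t_l\hat a_l. \tag{12}
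$$

Keep only the nonzero vectors on the left that have positive coefficients. Let $w=z_t-z_s$. Each of these vectors $v$ satisfies $v\cdot w\ge0$. For $\hat a_l-\hat a_k$, this holds because piece $k$ is active at $z_s$ and piece $l$ is active at $z_t$ in the same maximum. For the constraint normals, it follows from feasibility and complementarity.

Call a term a *status term* if exactly one of $k,l$ is zero. By (A2), piece $0$ almost surely ties with no other piece in the maximum at $z_s$ or $z_t$. Hence status terms satisfy $v\cdot w>0$, and their coefficients sum to $d(s,t)$.

Now maximize the sum of the status coefficients over all nonnegative combinations of the retained vectors that equal the right side of (12). This linear program is feasible. It is bounded, as one sees by taking the inner product with $w$. So it has an optimal solution whose support is linearly independent.

Up to signs, that support is a subset of $\mathcal V_0\cup\mathcal V_1$. Extend it to a basis $B\subseteq\mathcal V_0\cup\mathcal V_1$ of the span of these vectors. The sum of the absolute $B$-coordinates on $\mathcal V_1$ is a seminorm, and by (6) it is at most $\kappa$ at each $\hat a_l$. It is therefore at most $\kappa(t-s)$ at the right side of (12). Thus $d(s,t)\le\kappa(t-s)$. ∎

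*Proof of Theorem 2(ii).* After relabeling, let $\hat a_1=\sum_{v\in B}c_vv$ attain (6), with all $c_v\ne0$. Put $v'=-\operatorname{sign}(c_v)v$. Then

$$
\hat a_1+\sum_{v\in B}|c_v|v'=0,
$$

and each $v'$ equals $\hat a_l-\hat a_k$ for some $k,l\in\{0,\dots,K\}$. By linear independence, choose $w$ with $v'\cdot w=2$ for all $v\in B$. Fix $L>1+\max_k|\hat a_k\cdot w|$.

We construct an instance with $z_s=0$ and $z_t=w$. An outcome consists of a class and an independent uniform variable $y\in(0,1)$. For $k\ge1$, the intercept $b_k$ is $y$ plus a constant that depends on the class. Constants not specified below equal $-L$. The cost then has no atoms. It is also coercive, because the origin is interior to the convex hull of the slopes. So (A2) holds.

For each $v'=\hat a_l-\hat a_k$, create a class of mass $\epsilon|c_v|$ with the following constants:

- if $l=0$, piece $k$ has constant $0$;
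- if $k=0$, piece $l$ has constant $-1$;
- otherwise, pieces $k$ and $l$ have constants $L+1$ and $L$.

On this class, the unique active piece is $k$ at $z=0$ and $l$ at $z=w$.

Choose $\pi_1,\dots,\pi_K>0$ with $\sum_k\pi_k\hat a_k=-e$, and put $s=\pi_1/2$. Add one class for each piece $k\ge0$, on which that piece is active at both points. For $k\ge2$, give piece $k$ the constant $L$. For $k=1$, give it the constant $4L$. For $k=0$, leave all constants at $-L$.

For small $\epsilon$, these classes can be given positive masses so that the total mass on piece $k$ at $z=0$ is $s$ for $k=0$, $\pi_1-s$ for $k=1$, and $\pi_k$ for $k\ge2$. These masses sum to one.

Piece $1$ is the unique maximizer in the middle term of (11) at both points. Hence $\nabla T_s(0)=e+\sum_k\pi_k\hat a_k=0$. For $t=s+\epsilon$,

$$
\nabla T_t(w)=\nabla T_s(0)+\epsilon\Big(\hat a_1+\sum_{v\in B}|c_v|v'\Big)=0 .
$$

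Both points are therefore optimal. The classes that change status are those with $v\in\mathcal V_1$, so $d(s,t)=\epsilon\kappa$. ∎

*Proof of Corollary 1.* By (5) and Theorem 2, nestedness holds in all instances exactly when $\kappa=1$.

Suppose the $a_k$ are affinely independent, so that $\hat a_1,\dots,\hat a_K$ are linearly independent. View $\hat a_l-\hat a_k$ as an edge on the vertex set $\{0,\dots,K\}$. Linearly independent sets are forests. A forest represents $\hat a_j$ by its path from $0$ to $j$, with coefficients $\pm1$. Exactly one edge of this path meets $0$, so $\kappa=1$.

Otherwise, take a minimal linear dependence among $\hat a_1,\dots,\hat a_K$. It has at least three members, because the slopes are distinct. So two of its coefficients have the same sign. Solving for one of these two vectors gives a representation by linearly independent members of $\mathcal V_1$. Its coefficients sum to one, and one of them is negative. Hence $\kappa>1$. ∎

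### A.3 Proofs of Section 5 (A Dimension-Free Switching Inequality)

*Proof of Theorem 3: upper bound.* By (A3), every event $A$ satisfies

$$
\mathbb E[|Y_\beta|\mathbf 1_A]\ge\int_0^\infty(\mathbb P_0(A)-2\varphi r)_+\,dr=\frac{\mathbb P_0(A)^2}{4\varphi}. \tag{13}
$$

Let $s=\beta_0<\dots<\beta_m=t$ be equally spaced, with $m$ even. Put $A_j=\mathcal E_{\beta_{j-1}}\triangle\mathcal E_{\beta_j}$. Then $A_j\cup A_{j+1}$ contains $\mathcal E_{\beta_{j-1}}\triangle\mathcal E_{\beta_{j+1}}$. Sum (9) over consecutive levels, and then apply (13) and the Cauchy–Schwarz inequality:

$$
\frac{(t-s)(\lambda_s-\lambda_t)}{m}
\ge\sum_{j=1}^{m-1}\mathbb E\big[|Y_{\beta_j}|\mathbf 1_{A_j\cup A_{j+1}}\big]
\ge\frac1{4\varphi m}\Big(\sum_{j=1}^{m-1}d(\beta_{j-1},\beta_{j+1})\Big)^2 .
$$

The last sum consists of the lengths of two inscribed polygons, one through the even levels and one through the odd levels. The odd polygon lacks two end segments, whose lengths tend to zero. For a continuous curve, the lengths of inscribed polygons converge to the length of the curve as the mesh tends to zero. So the sum tends to $2S(s,t)$, which proves the first inequality in (7).

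It remains to show that $\lambda_\beta\le R$. Every $p\in\mathcal P_\beta$ satisfies $\mathbb E[(p-1)h(x^{\rm neut},\xi)]\le\beta R$. Thus

$$
\operatorname{val}(\beta)-\beta R\le\mathbb Eh(x^{\rm neut},\xi)\le\mathbb Eh(x_\beta,\xi)\le\alpha_\beta+\mathbb E(Y_\beta)_+=\operatorname{val}(\beta)-\beta\lambda_\beta .
$$

Hence $0<\lambda_\beta\le R$, and $S\le\sqrt{\varphi R}$. ∎

*Proof of Theorem 3: sharpness.* We use a sufficient condition for optimality. Suppose $D=\{h(x^*,\cdot)>\alpha^*\}$ has probability $1-\beta$, and $x^*$ minimizes $\beta M(x)+\mathbb E[\mathbf 1_Dh(x,\xi)]$. This function is a lower bound on $T_\beta(x,\alpha)$, with equality at $(x^*,\alpha^*)$. So that pair minimizes $T_\beta$.

Fix $\sigma>1$ and $b\in(0,1)$, and let $\mathbb P_0$ be uniform on $[0,1]$. Let $\tau$ be the $b$-periodic sawtooth with $\tau(0)=0$ that rises to $b$ with slope $2\sigma/(\sigma+1)$ and falls back to $0$ with slope $-2\sigma/(\sigma-1)$. For $r\in[0,b]$, define

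$$
y_r(\xi)=
\begin{cases}
\tau\big(\xi-\frac{\sigma^2-1}{2\sigma}r\big)-r,&\xi<b,\\[2pt]
\xi-b+\sigma^2(b-r),&\xi\ge b,
\end{cases}
\qquad D_r=\{y_r>0\}.
$$

Direct calculation gives the following facts.

- The variable $y_r$ has density at most one and is maximal at $\xi=1$.
- On $[0,b)$, we have $|\partial_ry_r|=\sigma$ almost everywhere.
- Up to null sets, the complement of $D_r$ is the arc from $r(\sigma-1)/2$ to $r(\sigma+1)/2$ on the circle $[0,b)$.

Hence $\mathbb P_0(D_r)=1-r$. Also $\mathbb P_0(D_r\triangle D_{r'})\le\sigma|r-r'|$, with equality locally in $(0,b)$.

Define $\mu$ by $\mu(0)=0$ and $\mu'(r)=\sigma^2r-\mathbb E[\mathbf 1_{D_r}\partial_ry_r]$. Let $\mathbb X$ consist of the finitely supported probability measures on $[0,b]$, and put

$$
h(x,\xi)=\int\big(y_r(\xi)+\mu(r)\big)\,x(dr).
$$

Both $h$ and $M$ are linear in $x$. For $\beta\in[0,b]$, we have $\beta M(x)+\mathbb E[\mathbf 1_{D_\beta}h(x,\xi)]=\int g(r,\beta)\,x(dr)$, where

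$$
g(r,\beta)=\mu(r)+\beta y_r(1)+\mathbb E[\mathbf 1_{D_\beta}y_r],
\qquad
\partial_rg(r,\beta)=\sigma^2(r-\beta)+\mathbb E[(\mathbf 1_{D_\beta}-\mathbf 1_{D_r})\partial_ry_r].
$$

The last expectation is at most $\sigma^2|r-\beta|$ in absolute value. So $r=\beta$ minimizes $g(\cdot,\beta)$. The point mass at $\beta$ is therefore optimal, with $\mathcal E_\beta=D_\beta$. The case $\beta=0$ shows that the point mass at $0$ is a risk-neutral solution.

For $\beta>b$, using $(\beta,1]$ in place of $D_\beta$ gives a function that differs from $g(\cdot,b)$ by a constant. So the point mass at $b$ remains optimal, with $\mathcal E_\beta=(\beta,1]$.

Assumptions (A1)–(A3) hold with $\varphi=1$ and $R=1-b+\sigma^2b\le\sigma^2$, while $S\ge\sigma b$. Let $b\uparrow1$. ∎

### A.4 Proofs of Section 6 (The Multi-Product Newsvendor)

Constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\rho$. They may change from line to line.

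#### A.4.1 Preliminary Results

We use the following consequence of theorems of Rogozin and Ball, stated in Rudelson and Vershynin (2015). If $k$ independent random variables have densities at most $K$, then their sum has density at most $K\sqrt{2/k}$.

Under (D2), each $h_i(x_i,\xi_i)$ has density at most $2\rho^2$ and range at most $\rho$. Therefore

$$
\text{a sum of }k\text{ of these costs has density at most }3\rho^2/\sqrt k. \tag{14}
$$

Let $n\ge2$, and let $\psi_i(y)=\mathbb P_0(\mathcal E_\beta\mid\xi_i=y)$. This function has mean $1-\beta$. Applying (14) to the other $n-1$ products bounds its oscillation, so

$$
|\psi_i(y)-(1-\beta)|\le\epsilon_n:=3\rho^3/\sqrt{n-1}. \tag{15}
$$

By independence, $M(x)=\sum_iM_i(x_i)$, where $M_i(x_i)=\operatorname{ess\,sup}h_i(x_i,\cdot)$. Each $M_i$ has a single kink, with slopes $-U_i$ and $W_i$. If $p_i$ is the density of $\xi_i$, then

$$
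G_\beta(x)=\sum_i\Big[\beta M_i(x_i)+\int_0^1h_i(x_i,y)\psi_i(y)p_i(y)\,dy\Big]. \tag{16}
$$

#### A.4.2 Upper Bounds in Theorem 4

*Part (ii).* By (14), we may take $\varphi=3\rho^2/\sqrt n$. Also $R\le\rho n$. Theorem 3 gives $S\le\sqrt{3\rho^3}\,n^{1/4}$.

*Part (iii).* The cost has the form (3), with slopes $((W_i+U_i)\sigma_i-U_i)_i$ for $\sigma\in\{0,1\}^n$. An invertible linear map sends the lifted slopes to the vectors $(\sigma,1)$, and it leaves the coefficients in (6) unchanged. All vectors in (6) then have entries in $\{0,\pm1\}$. Cramer's rule and Hadamard's inequality bound each of the at most $n+1$ coefficients by $(n+1)^{(n+1)/2}$. Apply Theorem 2(i).

*Part (i).* By the upper bound in (ii), we may assume that $n$ is large. Put $\bar\beta=1-1/(2\rho^2)$.

For $\beta\ge\bar\beta$, we have $\beta W_i>(1-\beta)U_i$ and $\beta U_i>(1-\beta)W_i$. So the kink of $M_i$ is the unique minimizer of the $i$th term of (16). The decision is thus constant on $[\bar\beta,1)$, and the regions there are nested.

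For $\beta\le\bar\beta$, the integral in (16) has second derivative $(W_i+U_i)\psi_ip_i\ge c$ almost everywhere on $[0,1]$, by (15) and (D1). So $G_\beta$ is strongly convex on $[0,1]^n$, and (9) gives

$$
c\,\|x_t-x_s\|_2^2\le(t-s)(\lambda_s-\lambda_t)\qquad(s<t\le\bar\beta). \tag{17}
$$

We claim that

$$
d(s,t)\le(t-s)+Cn^{-1/2}\|x_t-x_s\|_2. \tag{18}
$$

Split the products into two groups, each of size at least $n/3$. For $j=1,2$, let $Z_j$ be the centered change in the cost of group $j$ when $x_s$ is replaced by $x_t$. By independence, $\mathbb E|Z_j|\le\rho\|x_t-x_s\|_2$. Put

$$
\mathcal E'=\{Y_s+Z_1>0\},\qquad\mathcal E''=\{Y_s+Z_1+Z_2>0\}.
$$

Given the demands of group 1, $Z_1$ is constant, and $Y_s$ has density at most $C/\sqrt n$ by (14). Hence $\mathbb P_0(\mathcal E_s\triangle\mathcal E')\le Cn^{-1/2}\mathbb E|Z_1|$. Conditioning on group 2 gives $\mathbb P_0(\mathcal E'\triangle\mathcal E'')\le Cn^{-1/2}\mathbb E|Z_2|$ in the same way.

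Finally, $\mathcal E''$ and $\mathcal E_t$ are superlevel sets of the same function $h(x_t,\cdot)$. So

$$
\mathbb P_0(\mathcal E''\triangle\mathcal E_t)=|\mathbb P_0(\mathcal E'')-(1-t)|\le(t-s)+\mathbb P_0(\mathcal E_s\triangle\mathcal E'').
$$

The triangle inequality proves (18).

Sum (18) over a partition contained in $(0,\bar\beta]$. By (17) and the Cauchy–Schwarz inequality, the distances $\|x_t-x_s\|_2$ sum to at most $C\sqrt R\le C\sqrt n$. Hence $S\le C$. ∎

#### A.4.3 Lower Bound in Theorem 4(ii)

Since $S\ge1$, we may assume that $n$ is large. Let $h_i=|x_i-\xi_i|$.

**Step 1: The demands.** For $q\in[3/8,4/9]$, let $F_q$ be the distribution function that spreads mass $q$ uniformly on $[0,3/4]$ and mass $1-q$ uniformly on $[7/8,1]$. Its density is at most $5$. Put

$$
u(\beta)=\frac{1/2-\beta}{1-\beta},\qquad J=\Big\lfloor\frac1{100\epsilon_n}\Big\rfloor,\qquad\beta_j=\frac1{10}+\frac{j}{10J}\quad(0\le j\le J).
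$$

The function $u$ maps $[0.1,0.2]$ onto $[3/8,4/9]$, and $u'\le-1/2$ there.

Form $J$ groups of $k=\lfloor n/J\rfloor$ products, so that $J\asymp k\asymp\sqrt n$. Give each product in group $j$ the parameter $q=[u(\beta_{j-1})+u(\beta_j)]/2$. Give any remaining products $q=3/8$.

**Step 2: The optimal orders.** Let $\beta\in[0.1,0.2]$. For $x_i\ge1/2$, the right derivative of the $i$th term of (16) is

$$
2\big[\mathbb P_0(\mathcal E_\beta\cap\{\xi_i<x_i\})-(1/2-\beta)\big].
$$

It is negative at $1/2$, because $F_q(1/2)\le8/27<0.3$. So the optimal $x_i$ exceeds $1/2$ and makes this derivative zero. By (15), $|F_q(x_i)-u(\beta)|\le2\epsilon_n$.

For group $j$, both $u(\beta_{j-1})-q$ and $q-u(\beta_j)$ are at least $1/(40J)>2\epsilon_n$. Hence each order in this group exceeds $7/8$ at level $\beta_{j-1}$, and lies in $(1/2,3/4)$ at level $\beta_j$.

**Step 3: Each group moves the region.** Fix $j$ and $\beta\in\{\beta_{j-1},\beta_j\}$. Let $\mathcal G$ be the $\sigma$-field generated by the demands of group $j$, and let $Z_\beta$ be the centered cost of that group.

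The cost of the other products is a sum of independent bounded terms, each with variance at least $c$. Its standard deviation $\varsigma$ satisfies $\varsigma\asymp\sqrt n$. Let $\Phi$ be the standard normal distribution function. By the Berry–Esseen theorem, there is a deterministic $z$ with

$$
\mathbb P_0(\mathcal E_\beta\mid\mathcal G)=\Phi(z+Z_\beta/\varsigma)+O(n^{-1/2}).
$$

Expand $\Phi$ to first order. The remainder has $L^1$ norm $O(\mathbb EZ_\beta^2/\varsigma^2)=O(n^{-1/2})$. Taking expectations gives $\Phi(z)=1-\beta+O(n^{-1/2})$, so $z$ is bounded. Thus

$$
\mathbb P_0(\mathcal E_\beta\mid\mathcal G)=1-\beta+a_\beta Z_\beta+O_{L^1}(n^{-1/2}),\qquad a_\beta=\Phi'(z)/\varsigma\asymp n^{-1/2}.
$$

Put $Z=a_{\beta_{j-1}}Z_{\beta_{j-1}}-a_{\beta_j}Z_{\beta_j}$. By conditional Jensen and $\beta_j-\beta_{j-1}=O(n^{-1/2})$,

$$
d(\beta_{j-1},\beta_j)\ge\mathbb E|Z|-O(n^{-1/2}). \tag{19}
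$$

The variable $Z$ is a sum of $k$ independent centered versions of

$$
a|x-\xi_i|-a'|x'-\xi_i|,\qquad x\in[7/8,1],\quad x'\in[1/2,3/4],\quad a,a'\ge0.
$$

If $(a,a')\ne0$, this function is not constant on the support of $F_q$. Indeed, constancy on $[0,1/2]$ forces $a=a'$, and then the values at $0$ and $1$ have opposite signs. By compactness, its variance is at least $c(a^2+a'^2)$.

Therefore $\mathbb EZ^2\ge ck/n$. Each summand is $O(n^{-1/2})$, so $\mathbb EZ^4\le Ck^2/n^2$. Hölder's inequality gives

$$
\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge c\sqrt{k/n}\ge c\,n^{-1/4}.
$$

Summing (19) over the $J\asymp\sqrt n$ groups yields $S\ge c\,n^{1/4}$. ∎

#### A.4.4 Lower Bound in Theorem 4(iii)

Let $m=n-4$, and number the products $0,1,\dots,m+3$. A *pattern* is a vector $I\in\{0,1\}^{m+3}$. It will record which of the products $1,\dots,m+3$ have high demand. We build a sequence of regions along which the probabilities in (8) stay constant while the same outcomes switch repeatedly.

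**Step 1: An amplifier.** After permuting rows if necessary, choose an invertible $m\times m$ zero-one matrix $B$ such that $B^{-1}e_1=(v_1,\dots,v_m)$ has an entry of absolute value $\chi(m)$. Let $B_1,\dots,B_m$ be its columns, padded with three zeros. Put $B_0=0$ and $v_0=-\sum_{k\ge1}v_k$.

The patterns $I^k=B_k+e_{m+3}$, for $0\le k\le m$, are linearly independent. They satisfy

$$
\sum_kv_k=0,\qquad\sum_kv_kI^k=e_1,\qquad\|v\|_1\ge\chi(m). \tag{20}
$$

Choose $w$ with $w_{m+1}=w_{m+2}=0$ and $w\cdot I^k=\operatorname{sign}v_k$ for all $k$.

**Step 2: An oscillating system.** Fix an integer $J\ge\|v\|_1$, and let $N=2|w_1|+2$. For $0\le j\le J$, define

$$
f_j(I)=jN\,(3-2I_{m+1}-2I_{m+2}-3I_{m+3})+(-1)^j\,w\cdot I .
$$

A *class* has a pattern $I$, an offset $\zeta$ and a weight. It is *active at time $j$* if $\zeta>f_j(I)$. Let $\eta_j=1$ for odd $j$ and $\eta_j=0$ for even $j$. Create the following classes.

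| Index | Pattern | Offset | Weight |
|---|---|---|---|
| $k$ with $v_k\ne0$ | $I^k$ | $0$ | $\lvert v_k\rvert$ |
| $1\le j\le J$ | $e_{m+1}+\eta_je_1$ | $(j-\frac12)N$ | $1$ |
| $1\le j\le J$ | $e_{m+2}$ | $(j-\frac12)N$ | $1$ |
| $1\le j\le J$ | $e_{m+1}+e_{m+2}+(1-\eta_j)e_1$ | $-(j-\frac12)N$ | $1$ |

Every class satisfies $|\zeta-f_j(I)|\ge1$ at all times.

A class in the first row is active at odd times if $v_k>0$, and at even times if $v_k<0$. Each other class changes status once, between times $j-1$ and $j$. Those in the second and third rows become inactive, and those in the fourth row become active.

Consider the weighted sum of the active patterns between times $j-1$ and $j$. By (20), the first row changes it by $(-1)^{j+1}e_1$. The other three rows change it by $(-1)^je_1$. Consequently:

(a) the weighted sum of the active patterns is the same at all times;

(b) the total active weight falls by one at each step;

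(c) classes of total weight $\|v\|_1+3$ change status at each step.

The total weight of all classes is $D=\|v\|_1+3J$.

**Step 3: Decoupling offsets from patterns.** Independent demands will pair every offset with every pattern. We make the unintended pairs harmless.

Let $\ell(I)=L\sum_i2^iI_i$ and $\tilde f_j=f_j+\ell$. For a class with pattern $I^*$ and offset $\zeta$, let $\tilde\zeta=\zeta+\ell(I^*)$. Choose $L$ so large that both of the following hold:

- $\tilde f_j(I)=3jN+u^j\cdot I$ with $u^j>0$ for all $j$;
- whenever $I\ne I^*$, the number $\tilde\zeta-\tilde f_j(I)$ has absolute value at least one, and its sign does not depend on $j$.

For $I=I^*$, this number is still $\zeta-f_j(I^*)$.

**Step 4: The newsvendor instance.** Take $\theta>0$ small, and then $0<\delta<\theta/n$. The demands are independent and defined as follows.

- For $i\ge1$, $\xi_i$ is uniform on $[0,\delta]\cup[1-\delta,1]$. Put $I_i=\mathbf 1\{\xi_i>1/2\}$, so that $I$ is a uniform random pattern.
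- With probability $1/2$, $\xi_0$ is uniform on $[1-\delta,1]$. With probability $1/4$, it is uniform on $[0,\delta]$.
- The remaining probability $1/4$ is divided among the classes in proportion to their weights. Given a class, $\xi_0$ is uniform within distance $\delta$ of $2/5-\theta\tilde\zeta$.

Use the cost $\sum_i(c_ix_i+|x_i-\xi_i|)$, with the $c_i$ chosen below. Define

$$
x^j_0=\tfrac35,\qquad x^j_i=\tfrac12(1+\theta u^j_i)\quad(i\ge1),\qquad
\alpha^j=\sum_{i\ge0}c_ix_i^j+\sum_{i\ge1}x^j_i+\tfrac15+3jN\theta .
$$

For $i\ge1$, the term $|x^j_i-\xi_i|$ is within $\delta$ of $x^j_i-\theta u^j_iI_i$. Hence $h(x^j,\xi)-\alpha^j$ is within $(n-1)\delta$ of

$$
|\tfrac35-\xi_0|-\tfrac15-\theta\tilde f_j(I).
$$

Let $\mathcal E^j=\{h(x^j,\cdot)>\alpha^j\}$, which does not depend on the $c_i$. For small $\theta$, it contains all outcomes with $\xi_0$ within $\delta$ of $0$ or $1$. An outcome drawn from a class belongs to $\mathcal E^j$ exactly when $\tilde\zeta>\tilde f_j(I)$, because the total error is at most $n\delta<\theta$.

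By Step 3, only outcomes whose pattern matches their class ever change status. For each class, these outcomes have probability equal to its weight times

$$
\omega:=2^{-(n-1)}/(4D).
$$

By (a), the probability $\mathbb P_0(\mathcal E^j\cap\{\xi_i>x_i^j\})$ does not depend on $j$. It equals $1/2$ for $i=0$ and lies in $[3/8,1/2]$ for $i\ge1$. Define $c_i$ by (8). Then $c_i\in[-1/4,0]$, so the costs are admissible.

Every $x^j_i$ exceeds $1/2$, and the support of every demand contains $0$ and $1$. So $M$ has gradient $(1+c_i)_i$ at $x^j$. Some class is inactive at each time, so $\beta_j:=1-\mathbb P_0(\mathcal E^j)$ lies in $(0,1)$. By (8), the pair $(x^j,\alpha^j)$ is optimal at level $\beta_j$. By Theorem 1, $\mathcal E_{\beta_j}=\mathcal E^j$.

By (b), $\beta_j-\beta_{j-1}=\omega>0$. By (c), (20) and $J\ge\|v\|_1$,

$$
S\ge J\|v\|_1\,\omega=\frac{2^{-(n-1)}J\|v\|_1}{4(\|v\|_1+3J)}\ge2^{-n-3}\chi(n-4).
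$$

The theorem of Alon and Vũ now gives the asymptotic statement in Theorem 4(iii). ∎
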